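# The Number of Pareto-Optimal Power Levels in Amplitude-Constrained Integrated Sensing and Communications Need Not Be Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between rate and the Bayesian Cramér–Rao bound (CRB) in Gaussian integrated sensing and communications (ISAC), with one transmit antenna, a fixed block length and a maximum amplitude $A$. Wang showed that the Pareto-optimal power distribution has finitely many mass points, and asked whether their number is monotone in the communication preference. We show that it need not be. For a single sensing mode with gain $\sigma$ and $\sigma A^2>27/5$, the number decreases somewhere along the Pareto boundary at every sufficiently large communication gain. The number of decreases guaranteed in this way grows quadratically in $\sigma A^2$. For a suitably designed task with several modes, any finite sequence of integers larger than one occurs as the support sizes at increasing preferences, provided that its sum is at most a small multiple of $P^{1/4}$. Here $P$ is the peak signal-to-noise ratio (SNR). This order is sharp among optimal inputs arbitrarily close to the sensing-optimal one. We also prove that there are always fewer than $2+7P$ mass points, and that monotonicity returns almost everywhere in the high-gain limit when the sensing price scales with the gain.

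## I. Introduction

An ISAC waveform carries a message and probes a target at the same time. The first task needs a random signal, whereas the second is best served by a deterministic one. Xiong *et al.* [2] identified this conflict at the two ends of the CRB-rate boundary. Khan [3] recently described the boundary between them to second order in the block length, under a regularity condition.

For one transmit antenna, Wang [1] studied the optimal inputs themselves. Under a maximum amplitude (MA) constraint, the optimal power distribution has a finite number $K_\alpha$ of mass points, where $\alpha\in[0,1]$ is the preference given to communication. The lower and upper bounds on $K_\alpha$ in [1, Theorem 5] are both non-decreasing in $\alpha$, and the computed values form a rising staircase. Whether $K_\alpha$ itself is monotone is posed as an open problem in [1, Section V].

Results without sensing point towards a positive answer. The amplitude-constrained Gaussian channel has a finitely supported optimal input [4], with $O(A^2)$ amplitudes for large $A$ [5]. For the real scalar channel, Sharma and Shamai [6] conjectured that the support grows one point at a time as $A$ increases. Barletta and Dytso [7] confined all transitions to the origin, and Fan *et al.* [8] proved the conjecture. On the other hand, supports are known to switch in finite-alphabet rate-distortion problems [9]. None of these results decides the ISAC question, where the cost has a rigid rational form and only its weight varies.

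We answer the question in the negative and measure the extent of the failure. The paper is arranged as follows.

- Section II recalls the model and its optimality conditions.
- Section III states the results, for a fixed block length.
  - At high gain, with a proportionally scaled sensing price, an explicit recursion gives the optimal amplitudes for almost every price. Its length is monotone (Theorem 1).
  - At large finite gain, monotonicity fails for every single-mode task with $\sigma A^2>27/5$ (Theorem 2).
  - Designed tasks realize arbitrary sequences of support sizes larger than one, up to a total of order $P^{1/4}$ (Theorem 3).
  - This order is sharp near the sensing-optimal input, and $K_\alpha<2+7P$ for all tasks (Theorem 4).
- Section IV applies Theorem 2 to angle-of-arrival estimation, and Section V concludes.

Two classical ideas enter the proofs. The product used in Theorem 3 comes from Newman's rational approximation of $|x|$ [10]. The inequality behind its converse is a form of Loewner's positivity condition for monotone matrix functions [11].

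*Notations:* We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with norm $|\cdot|$ and first unit vector $e_1$. For a function $f$ of the amplitude, $\hat f(s):=f(\sqrt s)$. Divided differences are written $f[s_0,\dots,s_k]$, and $(x)_k$ is the rising factorial. Logarithms are natural.

## II. System Setup

### A. Measurement Model and Performance Metrics

We use the model of [1]. The communication receiver observes $\sqrt\gamma\,\mathsf x+Z$, where $\mathsf x\in\mathbb C^N$, $|\mathsf x|\le A$ and $Z\sim\mathcal{CN}(0,I_N)$. We write
$$P:=\gamma A^2,\qquad a:=\sqrt P .$$
The sensing distortion is $\mathbb E\,\phi(|\mathsf x|^2)$, where
$$\phi(s)=\sum_{l=1}^L\frac{\lambda_l}{1+\sigma_ls},\qquad \lambda_l,\sigma_l>0. \tag{1}$$
We call $\phi$ a *task with $L$ modes*. Every such function arises in the model of [1]: take a standard Gaussian parameter $\eta\in\mathbb R^L$, the sensing channel $(\sqrt{\sigma_l/2}\,\eta_l)_{l\le L}$, unit noise variance and weights $\lambda_l$.

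For $\alpha\in(0,1]$, the Pareto-optimal input maximizes
$$I(\mathsf x;\sqrt\gamma\,\mathsf x+Z)-b\,\mathbb E\,\phi(|\mathsf x|^2),\qquad b=\frac{1-\alpha}{\alpha}\cdot\frac{I^\star}{\phi(A^2)},$$
where $I^\star$ is the capacity per block. The *price* $b$ decreases from $\infty$ to $0$ as $\alpha$ increases. We write $K_\alpha=K(b)$ for the number of optimal power levels, and $K_0=1$.

We use the following facts from [1, Lemma 1, Corollary 2, Theorems 3 and 4]. The optimal input is isotropic. Its power distribution is unique, finitely supported and weakly continuous in $\alpha$, and it has a mass point at $A^2$.

### B. Optimality Conditions

Let $X=\sqrt\gamma\,\mathsf x$ be isotropic, and let $\mu$ be the law of $|X|$ on $[0,a]$. Define
$$u_\mu(y):=\log\mathbb E\,e^{2\langle X,y\rangle-|X|^2},\qquad U_\mu(r):=\mathbb E\,u_\mu(re_1+Z),\qquad f_\mu(r):=U_\mu(r)-r^2 .$$
Up to a constant, $-f_\mu$ is the marginal entropy density of [1]. The Karush–Kuhn–Tucker (KKT) conditions [1, Proposition 4] state that $\mu$ is optimal if and only if
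$$\text{every point of }\operatorname{supp}\mu\text{ minimizes } f_\mu(r)+b\,\phi(r^2/\gamma)\text{ over }[0,a]. \tag{2}$$
A *loss* is a function $g(s)=c+\sum_l\beta_l/(s+t_l)$ with finitely many terms, $c\in\mathbb R$ and $\beta_l,t_l>0$. Up to additive constants, the non-constant losses are exactly the functions $b\phi(s/\gamma)$ with $b>0$.

**Lemma 1.** *For every law $\mu$ on $[0,a]$, the following hold.*

*(i) The function $u_\mu$ is radial, convex and $2a$-Lipschitz. Let $Y=re_1+Z$, and draw $X'$ from the posterior law of $X$ at the output $Y$. Then, for $r\ge0$,*
$$U_\mu'(r)=2\,\mathbb EX_1'\in[0,2a],\qquad U_\mu''(r)=4\,\mathbb E\operatorname{Var}(X_1'\mid Y).$$

*(ii) Let $T_j\sim\mathrm{Gamma}(N+j,1)$ and $c_j=\mathbb E\,u_\mu(\sqrt{T_j}\,e_1)$. Then $|c_j|\le a^2+2a\sqrt{N+j}$, and $\hat U_\mu(z)=e^{-z}\sum_jc_jz^j/j!$ is entire. Moreover, $|\hat U_\mu^{(k+1)}(s)|\le2^{k-1}a$ for $s\ge0$ and $k\ge1$.*

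*Proof.* Part (i) is the standard differentiation of a log-moment generating function (cf. [7, Lemma 2]).

The series in (ii) is the Poisson mixture form of the noncentral chi-squared law, and the bound on $c_j$ follows from $|u_\mu(y)|\le a^2+2a|y|$. Coupling the variables so that $T_j\le T_{j+1}$ gives
$$0\le c_{j+1}-c_j\le2a\big(\mathbb E\sqrt{T_{j+1}}-\mathbb E\sqrt{T_j}\big)=\frac{a\,\mathbb E\sqrt{T_j}}{N+j}\le a .$$
Each differentiation of the series replaces the coefficients by their forward differences, which proves the last claim. ∎

## III. Main Theoretical Results

### A. Results in the High-Gain Limit

Put $\psi(x)=\phi(x^2)$ and
$$R(x,y):=\frac{(x-y)^2}{\psi(y)-\psi(x)},\qquad0\le y<x .$$
For $\theta>0$, define
$$x_0=A,\qquad x_{j+1}=\max\{y\in[0,x_j):R(x_j,y)\ge\theta\}, \tag{3}$$
and stop when the set is empty. The maximum exists otherwise, because $R(x,y)\to0$ as $y\uparrow x$. Let $K_\infty(\theta)\le\infty$ be the number of terms.

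**Theorem 1 (Monotonicity in the Limit).** *Fix $N$, $A$ and $\phi$. The function $K_\infty$ is non-increasing. For almost every $\theta>0$,*
$$\lim_{\gamma\to\infty}K(\theta\gamma)=K_\infty(\theta),$$
*and for each $j<K_\infty(\theta)$ the $(j+1)$-th largest optimal value of $|\mathsf x|$ tends to $x_j$.*

*Proof.* See Appendix A. ∎

*Remark 1.* A fixed $\theta$ corresponds to $\alpha$ of order $\gamma^{-1}\log\gamma$. On this scale the limiting count is non-decreasing in $\alpha$. The next theorem shows that the count at finite gain behaves differently.

### B. Results for a Single Sensing Mode

**Theorem 2 (Failure of Monotonicity).** *Let $\phi(s)=\lambda/(1+\sigma s)$ and $\tau:=\sigma A^2>27/5$. There is an integer $m=m(\tau)\ge1$, with*
$$m(\tau)\sim\tfrac{97}{9216}\,\tau^2\qquad(\tau\to\infty),$$
*such that the following holds. For every $N$ and every $\gamma\ge\gamma_0(N,A,\phi)$, there are preferences $\alpha_1<\alpha_1'<\dots<\alpha_m<\alpha_m'$ with $K_{\alpha_i}>K_{\alpha_i'}$ for all $i$.*

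*Proof.* See Appendix B. ∎

*Remark 2.* At certain prices the last term of (3) jumps across an interval in which (2) forbids mass points. The optimal distribution varies continuously, so the old and the new level must coexist for a while. The count drops when the old level disappears. For $27/5<\tau<8$, the proof exhibits a drop from at least three levels to exactly two.

### C. Results for Several Sensing Modes

**Theorem 3 (Arbitrary Sequences of Support Sizes).** *For every $N$ there is $c_N>0$ with the following property. Let $A,\gamma>0$, and let $k_1,\dots,k_m\ge2$ be integers with*
$$n:=\sum_{i=1}^m(k_i-1)\le c_NP^{1/4}.$$
*Then there are a task with at most $2n$ modes and preferences $0<\alpha_1<\dots<\alpha_m<1$ such that $K_{\alpha_i}=k_i$ for all $i$. They can be chosen so that these $m$ optimal power distributions lie in any prescribed weak neighborhood of $\delta_{A^2}$.*

*Proof.* See Appendices C and D. ∎

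*Remark 3.* By [1, Theorem 4], the preferences with $K_\alpha=1$ form an initial interval. Theorem 3 shows that, once this interval is left, support sizes can appear in any order. For example, a distribution with order $P^{1/4}$ levels can be followed, at a larger communication preference, by one with two levels. The task in the construction depends on $A$ and $\gamma$, and the inner levels have small probabilities.

### D. Task-Independent Bounds

Let $K^\circ(N,P)$ be the largest $K$ such that every weak neighborhood of $\delta_{A^2}$ contains a power distribution with at least $K$ mass points that is optimal for some task and some preference.

**Theorem 4 (Limits of the Construction).**

*(a) For all $N$, $A$, $\gamma$, all tasks and all $\alpha\in[0,1]$, we have $K_\alpha<2+7P$.*

*(b) For fixed $N$, we have $K^\circ(N,P)=\Theta(P^{1/4})$ as $P\to\infty$.*

*Proof.* See Appendix E. ∎

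*Remark 4.* The upper bound of [1, Theorem 5] depends on the modes and diverges as $\alpha\to1$. Part (a) removes both features, and extends the quadratic order in $A$ of [5] to the whole Pareto boundary. We do not claim that it is tight. Part (b) shows that the exponent $1/4$ cannot be raised in Theorem 3 as stated. It does not exclude larger drops far from $\delta_{A^2}$.

## IV. Case Study on Angle-of-Arrival Estimation

The angle-of-arrival task of [1, Proposition 5] has a single mode. Consider $L_{\rm s}$ receive antennas, an angle with prior mean $\theta_{\rm a}$ and variance $\sigma_{\rm a}^2$, and unit target and noise variances. The gain of the mode is
$$\sigma=\frac{\pi^2\sigma_{\rm a}^2(L_{\rm s}-1)(2L_{\rm s}-1)}{6}\big(1+e^{-2\sigma_{\rm a}^2}\cos2\theta_{\rm a}\big).$$
The MA example of [1] has $L_{\rm s}=4$, $\sigma_{\rm a}^2=0.01$, $\theta_{\rm a}=35^\circ$ and $A^2=60$. Thus $\sigma\approx0.461$ and $\tau\approx27.7>27/5$.

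By Theorem 2, the staircase for this task is not monotone once the communication channel is strong enough. Our threshold $\gamma_0$ is not explicit, and we make no claim about the value $\gamma=2$ used in [1].

## V. Conclusion

A larger weight on communication can reduce the number of optimal power levels. At large gain this happens for every single-mode task with $\sigma A^2>27/5$. For designed tasks the drop can have order $P^{1/4}$, which is the largest order possible arbitrarily close to the sensing-optimal input.

Three questions remain open. Is $K_\alpha$ monotone for a single mode with $\sigma A^2\le27/5$? Is every drop $O(P^{1/4})$? Is $K_\alpha\le K_1$ for every task?

## Appendix A: Proof of Theorem 1

Let $S_\gamma\subset[0,A]$ be the support of the optimal $|\mathsf x|$, and put $V_\gamma(x)=\big(U_\mu(\sqrt\gamma x)-U_\mu(0)\big)/\gamma$ for the optimal $\mu$. This function is convex and $2A$-Lipschitz. By (2), the points of $S_\gamma$ minimize
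$$\ell_\gamma(x):=V_\gamma(x)-x^2+(b/\gamma)\psi(x)$$
over $[0,A]$. All limits below are along sequences $\gamma\to\infty$.

**Lemma 2.** *If $\inf y_\gamma>0$ and $V_\gamma''(y_\gamma)$ is bounded, then $\operatorname{dist}\big(V_\gamma'(y_\gamma)/2,S_\gamma\big)\to0$.*

*Proof.* We may pass to subsequences. Put $r=\sqrt\gamma\,y_\gamma$ and
$$v_\gamma(z)=\big(u_\mu(re_1+z)-u_\mu(re_1)\big)/\sqrt\gamma .$$
These functions are convex and $2A$-Lipschitz, so we may assume that $v_\gamma\to v$ locally uniformly. Since $u_\mu$ is radial and $r\to\infty$, the limit depends only on $z_1$. Also $\partial_1^2v_\gamma\ge0$ and $\mathbb E\,\partial_1^2v_\gamma(Z)=V_\gamma''(y_\gamma)/\sqrt\gamma\to0$. Hence $v(z)=2cz_1$ for some $c$, and convexity gives $\partial_1v_\gamma\to2c$ pointwise.

In the notation of Lemma 1, this means that $\mathbb E[X_1'\mid Y]/\sqrt\gamma\to c$ boundedly. Thus $V_\gamma'(y_\gamma)/2\to c$. The mean conditional variance of $X_1'$ is bounded, so $X_1'/\sqrt\gamma\to c$ in probability.

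Given $Y$ and $|X'|$, the direction of $X'$ has density proportional to $\exp(2|X'|\langle\cdot,Y\rangle)$ on the sphere. Since $|Y|\to\infty$ and $Y/|Y|\to e_1$, it follows that $(|X'|-X_1')/\sqrt\gamma\to0$ in probability. Therefore $|X'|/\sqrt\gamma$, which takes values in $S_\gamma$, tends to $c$ in probability. ∎

Each step of (3) satisfies $R(x_j,x_{j+1})=\theta$. Call the step *regular* if $x_{j+1}>0$ and $\partial_yR(x_j,x_{j+1})<0$.

**Lemma 3.** *Suppose that $b/\gamma\to\theta>0$ and $S_\gamma\to S$ in the Hausdorff metric. Suppose that $x_0,\dots,x_k$ exist and that the steps between them are regular. Put $S'=S\cap[0,x_k)$. Then:*

*(a) $S\cap[x_k,A]=\{x_0,\dots,x_k\}$, and a small neighborhood of each $x_j$ eventually contains exactly one point of $S_\gamma$;*

*(b) $R(x_k,y)\ge\theta$ for all $y\in S'$;*

*(c) $S'$ is non-empty if $R(x_k,y)>\theta$ for some $y$.*

*Proof.* Passing to a subsequence, let $V_\gamma\to V$ uniformly on $[0,A]$. The points of $S$ minimize $\ell(x)=V(x)-x^2+\theta\psi(x)$.

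Since $\int_0^AV_\gamma''\le2A$, Fatou's lemma gives $\liminf V_\gamma''(x)<\infty$ for almost every $x$. By Lemma 2, $V'(x)/2\in S$ almost everywhere. As $S$ is closed, the left derivative satisfies
$$V_-'(x)/2\in S\qquad(0<x\le A). \tag{A.1}$$

We prove by induction that $x_j\in S$ and $V_-'(x_j)\le2x_j$. This holds for $j=0$. If it holds for $j$, then convexity gives, for $y<x_j$,
$$\ell(y)-\ell(x_j)\ge D_j(y):=\theta\big(\psi(y)-\psi(x_j)\big)-(x_j-y)^2, \tag{A.2}$$
with equality if $V'=2x_j$ on $(y,x_j)$.

The function $D_j$ has the sign of $\theta-R(x_j,\cdot)$, so (A.2) proves (b) at index $j$. If $S\cap[0,x_j)$ is empty, then (A.1) forces equality in (A.2), and so $D_j\ge0$. This proves (c) at index $j$.

Now let $j<k$. By (b), $S$ misses $(x_{j+1},x_j)$. Regularity gives $D_j(x_{j+1})=0$ and $D_j'(x_{j+1})>0$. Suppose that $V_-'(x_{j+1})=2x_j$. By (A.1) and left continuity, the slope is then $2x_j$ slightly to the left of $x_{j+1}$ as well. There (A.2) is an equality with $D_j<0$, which is impossible.

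Hence $V_-'(x_{j+1})\le2x'$, where $x'=\max(S\cap[0,x_{j+1}])$. If $x'<x_{j+1}$, then $\ell$ decreases strictly on $[x',x_{j+1}]$, although $x'$ is a minimizer. Thus $x'=x_{j+1}$, and the induction is complete.

Each $x_j$ is isolated in $S$. Suppose that two distinct points of $S_\gamma$ tend to $x_j$. Between them $\ell_\gamma$ has a local maximum $y_\gamma$, where $\ell_\gamma'=0$ and $\ell_\gamma''\le0$. Then $V_\gamma''(y_\gamma)$ is bounded, and Lemma 2 gives
$$x_j-\tfrac12\theta\psi'(x_j)\in S .$$
This number exceeds $x_j$, which is impossible for $j=0$. For $j\ge1$ it is less than $x_{j-1}$, because $D_{j-1}'(x_j)>0$. This is again impossible, and (a) follows. ∎

*Proof of Theorem 1.* Convexity of $\phi$ gives $\psi(y)-\psi(x)\ge|\psi'(x)|(x^2-y^2)/(2x)$. Therefore
$$\partial_x\log R\ge\frac2{x-y}-\frac{2x}{x^2-y^2}\ge0 .$$
By induction, each $x_j$ with $j\ge1$ is defined on an initial interval of values of $\theta$ and is strictly decreasing there. Hence $K_\infty$ is non-increasing.

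Almost every $\theta$ is not an endpoint of any of these intervals, and is a point of differentiability of all the $x_j$ defined there. At such a point these $x_j$ are positive. Differentiating $R(x_j,x_{j+1})=\theta$ gives
$$\partial_yR\cdot x_{j+1}'=1-\partial_xR\cdot x_j'\ge1,$$
so all steps are regular. Now apply Lemma 3 to every Hausdorff-convergent subsequence of $S_\gamma$. If the recursion stops at $x_k$, then $S'$ is empty and eventually $K(\theta\gamma)=k+1$. If it never stops, part (a) holds for every $k$. ∎

## Appendix B: Proof of Theorem 2

After rescaling we may take $\lambda=\sigma=1$. Then $A^2=\tau$ and
$$R(x,y)=\frac{(x-y)(1+x^2)(1+y^2)}{x+y}.$$

### A. Shape of $R$

At $y=vx$, the derivative $\partial_yR$ has the sign of $v-v^2-v^3-x^{-2}$. The cubic $v-v^2-v^3$ rises to $5/27$ at $v=1/3$ and then falls. It equals $1/8$ at $v=1/2$ and is negative for $v\ge2/3$. Consequently,
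$$\partial_yR<0\ \text{ for }\ \tfrac23x\le y<x,\qquad R(x,\cdot)\le1+x^2<3\ \text{ for }\ x^2<2. \tag{B.1}$$

Put $\xi_-=\sqrt{27/5}$ and $\xi_+=\sqrt8$. For $\xi\in(\xi_-,\xi_+)$, the function $R(\xi,\cdot)$ falls to a local minimum at a point $y_0$, rises to a local maximum at $y_1=v\xi$ with $1/3<v<1/2$, and then falls. Let $\theta_*(\xi)=R(\xi,y_1)$. Then
$$3<\theta_*(\xi)<R(\xi,0)<9 .$$
The first inequality follows from $\theta_*\ge\frac13(1+\xi^2)(1+\xi^2/9)$. The second is equivalent to $v(1-v)\xi^2<2$. The function $\theta_*$ extends continuously to the endpoints, with $\theta_*(\xi_-)=128/25$ and $\theta_*(\xi_+)=9$.

### B. A Jump Forces a Drop

Call $k\ge0$ *critical* if, for some $\xi\in(\xi_-,\xi_+)$, the recursion at $\theta_0=\theta_*(\xi)$ has $x_k=\xi$ and $x_{j+1}>\frac23x_j$ for $j<k$. By (B.1), these $k$ steps remain regular and depend continuously on $\theta$ near $\theta_0$.

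Choose $\theta_1\in(3,\theta_0)$ outside the null set of Theorem 1, and choose $\theta_2>\theta_0$. Take both so close to $\theta_0$ that, throughout $[\theta_1,\theta_2]$, we have $x_k>\xi/2$, $R(x_k,0)>\theta$, and
$$\{y:R(x_k,y)\ge\theta\}\subset J\cup J',\qquad J=[0,y_0),\quad J'=(y_0,\xi/2).$$
Apply Lemma 3 along arbitrary sequences with $b/\gamma\in[\theta_1,\theta_2]$. It shows that, for all large $\gamma$ and all such $b$, the set $S_\gamma$ has at least $k+1$ points above $\xi/2$ and meets $J\cup J'$.

At $\theta_1$ we have $x_k\ge\xi$, so $R(x_k,y_1)\ge\theta_0>\theta_1$. Thus $x_{k+1}\in J'$, and the recursion stops there by (B.1). By Theorem 1, for large $\gamma$ the set $S_\gamma$ meets $J'$ and $K(\theta_1\gamma)=k+2$.

At $\theta_2$ we have $x_k\le\xi$, so $R(x_k,y)\le\theta_0<\theta_2$ for $y\ge y_0$. By Lemma 3, $S_\gamma$ meets $J$ for large $\gamma$.

Fix a large $\gamma$. By weak continuity, the values of $\theta$ for which $S_\gamma$ meets $J$ form a relatively open subset of $[\theta_1,\theta_2]$. The same holds for $J'$. These two sets are non-empty and cover the interval, so they share a point $\theta$. There
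$$K(\theta\gamma)\ge k+3>K(\theta_1\gamma).$$
Since $\theta>\theta_1$, this is a drop of $K_\alpha$.

Distinct critical indices have distinct values $\theta_0$, because $K_\infty=k+2$ just below $\theta_0$. Their intervals $[\theta_1,\theta_2]$ can therefore be taken disjoint.

### C. Counting Critical Indices

For $y\ge\xi_-$ and $0<\theta\le9$, let $T_\theta(y)$ be the unique $x>y$ with $R(x,y)=\theta$. Since $R(3y/2,y)>9$, we have $T_\theta(y)<3y/2$. By (B.1), the recursion maps $T_\theta(y)$ to $y$, and $T_\theta(y)$ is continuous and increasing in both arguments.

Let $A_k(\xi)$ be the $k$-th iterate of $T_{\theta_*(\xi)}$ applied to $\xi$. By the intermediate value theorem, $k$ is critical whenever
$$A\in I_k:=\big(A_k(\xi_-),A_k(\xi_+)\big).$$
Let $m(\tau)$ be the number of such $k$.

Since $\xi_+/\xi_->6/5$, we have $R(\xi_+,\xi_-)>\frac1{11}\cdot9\cdot\frac{32}5>\frac{128}{25}$. Hence $A_1(\xi_-)<\xi_+$, and by monotonicity $A_{k+1}(\xi_-)<A_k(\xi_+)$. Consecutive intervals $I_k$ thus overlap. Moreover, $x=T_\theta(y)$ satisfies
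$$x^4-y^4=\theta\,\frac{(x+y)^2(x^2+y^2)}{(1+x^2)(1+y^2)} .$$
For fixed $\theta$, this is bounded away from zero and tends to $8\theta$ as $y\to\infty$. Therefore $A_k(\xi_\pm)^4\sim8k\,\theta_*(\xi_\pm)$.

The intervals $I_k$ cover $(\xi_-,\infty)$, so $m(\tau)\ge1$. Finally,
$$m(\tau)\sim\Big(\frac{25}{1024}-\frac1{72}\Big)A^4=\frac{97}{9216}\,\tau^2. \qquad ∎$$

## Appendix C: Contour Estimates for the Constant-Modulus Input

In the estimates below, $N$ is fixed, $a$ is large, and $C$ denotes constants depending only on $N$.

Let $F=f_{\delta_a}$ and $\Phi(\zeta)=\Gamma(N)\zeta^{1-N}I_{N-1}(2\zeta)$, so that $u_{\delta_a}(y)=\log\Phi(a|y|)-a^2$. The zeros of $\Phi$ are purely imaginary. By [12, Eq. (10.40.5)],
$$\log\Phi(\zeta)=2\zeta+O(\log(2+|\zeta|))\qquad(\Re\zeta\ge1\ \text{ or }\ \zeta\ge0). \tag{C.1}$$
Write $Z=(Z_1,Z_\perp)$, and set
$$\varrho_Z(w)=\sqrt{(w+Z_1)^2+|Z_\perp|^2},\qquad h_Z(w)=\log\Phi(a\varrho_Z(w))-2a(w+Z_1).$$
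With $h=\mathbb Eh_Z$, we have, for $r\in[0,a]$,
$$F(r)=-(a-r)^2+h(r),\qquad|h_Z(r)|\le Ca(1+|Z|). \tag{C.2}$$

If $\Re w\ge1+2|Z|$, then $\varrho_Z(w)$ and $w+Z_1$ lie in the same quadrant of the right half-plane. Their difference is $|Z_\perp|^2/(\varrho_Z(w)+w+Z_1)$, so $\Re\varrho_Z\ge1$. Hence $h_Z$ is analytic there, and for $|w|\le2a$,
$$\log\Phi(a\varrho_Z)=2a\varrho_Z+O(\log a),\qquad|h_Z(w)|\le\frac{4a|Z|^2}{|w|}+C\log a. \tag{C.3}$$

Fix $\epsilon>0$. Consider *nodes* $r_1,\dots,r_n\in[M,a]$, possibly repeated, with
$$\log^2a\le M\le\sqrt a,\qquad1\le n\le\epsilon M,\qquad\Sigma:=\sum_jr_j\le2\epsilon a. \tag{C.4}$$
Define
$$B(w)=\prod_j\frac{r_j-w}{r_j+w}.$$
For $y>0$ we have $B(iy)=e^{-i\vartheta(y)}$, where
$$\vartheta(y)=2\sum_j\arctan\frac y{r_j}=n\pi-2\sum_j\arctan\frac{r_j}y. \tag{C.5}$$

For $1\le c\le M/2$, let $\Gamma_c$ be the positively oriented boundary of $\{\Re w\ge c,\ |w|\le2a\}$. It encloses the nodes. We have $|w-r_j|\ge r_j/2$ when $\Re w\le c$, and $|w-r_j|\ge a$ on the arc. Therefore
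$$1\le|B(w)|^{-2}=\prod_j\Big(1+\frac{4r_j\Re w}{|w-r_j|^2}\Big)\le e^{16\epsilon c}\qquad\text{on }\Gamma_c\cup[0,c]. \tag{C.6}$$

*Large noise.* We use the contours $\Gamma_c$ when $|Z|\le M/8$. The other values of $Z$ are negligible, as we now show.

For $|\Im w|\le1/(4a)$, the number $\Phi(a\varrho_Z(w))$ is a spherical average of exponentials whose arguments lie in $[-\frac12,\frac12]$. Thus $h_Z$ is analytic in this strip for every $Z$. It is bounded there by $Ca(a+|Z|)$ when $|w|\le2a$.

Each quantity estimated with $\Gamma_c$ below is the expectation of a contour integral of $h_Z$, or of $\log\Phi(a\varrho_Z)$, against a rational kernel. When $|Z|>M/8$, we integrate instead over the boundary of the $1/(4a)$-neighborhood of $[M,a]$ or of $[0,a]$. The kernels are at most $a^{O(n)}$ on these curves. The resulting contribution is at most
$$a^{O(n)}\,\mathbb E\big[(1+|Z|)\mathbf 1_{\{|Z|>M/8\}}\big]\le\exp\big(O(M\log a)-M^2/65\big)=o(1). \tag{C.7}$$

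## Appendix D: Proof of Theorem 3

We prove the theorem for $a\ge a_0(N)$ and $n\le\epsilon\sqrt a$, with a small $\epsilon=\epsilon(N)$. One can then take $c_N=\min(\epsilon,a_0^{-1/2})$.

Let $r_j=\sqrt a+j$ for $1\le j\le n$, so that (C.4) holds with $M=\sqrt a$. We first construct a loss for which $\delta_a$ is optimal and the KKT function is also minimal at every node. We then perturb this loss.

### A. Removing the Noise Term

Let $p_Z$ be the sum of the principal parts of $h_Z/B^2$ at the nodes, and let $q_Z=h_Z/B^2-p_Z$. Put $p=\mathbb Ep_Z$ and $q=\mathbb Eq_Z$. Then $p$ is a real rational function vanishing at infinity, and $h=B^2(p+q)$ on $[0,a]$.

Let $D\ge1$ and $\epsilon\le1/(16(D+2))$. We claim that there is $C_1\ge1$, depending only on $N$, such that for large $a$,
$$|p|+|p'|\le\frac{C_1a}{\sqrt D}\ \text{ on }i\mathbb R,\qquad|q|\le C_1a\ \text{ on }[0,a],\qquad|q'|\le C_1\ \text{ on }[a/2,a]. \tag{D.1}$$

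By (C.7), it suffices to consider $|Z|\le M/8$. Put $c=D+2|Z|$. By (C.3) and (C.6), the $L^2$ norm of $h_Z/B^2$ on either $\Gamma_c$ or $\Gamma_{c+2}$ is at most
$$Ce^{|Z|}\big(a|Z|^2/\sqrt D+\sqrt a\log a\big)\le Ce^{2|Z|}a/\sqrt D .$$
The Cauchy integral
$$\frac1{2\pi i}\oint\frac{h_Z(w)}{B(w)^2}\frac{dw}{w-\zeta}$$
equals $q_Z(\zeta)$ inside the contour and $-p_Z(\zeta)$ outside. If $\zeta$ is at distance $d\ge1$ from the contour, then $(w-\zeta)^{-1}$ and $(w-\zeta)^{-2}$ have $L^2$ norms $O(d^{-1/2})$ and $O(d^{-3/2})$.

The Cauchy–Schwarz inequality on $\Gamma_c$ now gives the bounds (D.1) for $p_Z$ and $q_Z$, with $Ce^{2|Z|}$ in place of $C_1$, except for $q_Z$ on $[0,c+1]$. On that interval, bound $p_Z$ using $\Gamma_{c+2}$, and bound $h_Z/B^2$ by (C.2) and (C.6). Taking expectations proves (D.1).

### B. A Loss with $n$ Contacts

By (D.1), $|q(r)-q(a)|\le4C_1(a-r)$ on $[0,a]$. Put $r_0=4C_1+1$ and
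$$G(w)=(a-w)^2+B(w)^2\big[(a-w)(w+r_0)-q(a)-p(w)\big].$$
This real rational function has poles only at the points $-r_j$, and it is $O(|w|)$ at infinity. By (C.2), for $r\in[0,a]$,
$$F(r)+G(r)=B(r)^2\big[(a-r)(r+r_0)+q(r)-q(a)\big]\ge B(r)^2(a-r). \tag{D.2}$$

By (C.5), $|\Im B(iy)^2|\le\min(4\epsilon y,\,8\epsilon a/y)$. Since $p(0)$ is real, (D.1) gives $|\Im p(iy)|\le C_1ay/\sqrt D$. Expanding $(a-iy)(iy+r_0)=ar_0+y^2+i(a-r_0)y$, we obtain
$$|\Im G(iy)+2ay|\le ay\big(1+8\epsilon+4\epsilon(r_0+2C_1)+C_1/\sqrt D\big).$$
Take $D=16C_1^2$, and then take $\epsilon$ so small that the right side is at most $\frac32ay$. Then $\rho(t):=-\Im G(i\sqrt t)/\pi$ lies between two positive multiples of $\sqrt t$. Cauchy's formula on the plane slit along $(-\infty,0]$ gives
$$\hat G(s)=\hat G(P)+\int_0^\infty\Big(\frac1{s+t}-\frac1{P+t}\Big)\rho(t)\,dt. \tag{D.3}$$

We next replace this integral by a finite sum. Let $\Omega(s)=(P-s)\prod_j(s-r_j^2)^2$. Polynomial division gives
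$$\frac1{s+t}-\frac1{P+t}=\frac1{\Omega(-t)}\Big(\frac{\Omega(s)}{s+t}+H(s,t)\Big),$$
where $H$ is a polynomial of degree at most $2n-1$ in $t$. The positive measure $d\nu=\rho(t)\,dt/\Omega(-t)$ integrates $t^k$ for $-1\le k\le2n-1$.

Partition $(0,\infty)$ into finitely many intervals, at least $2n+1$ in number. On each interval, replace $\nu$ by a finitely supported positive measure with the same moments of orders $0,\dots,2n-1$. Such a measure exists, for any finite family of integrable functions, by the Richter–Tchakaloff theorem [13]. Call the resulting measure $\nu_0$. Substituting $\Omega(-t)\,d\nu_0$ for $\rho\,dt$ in (D.3) produces a loss $g_0$ with at least $2n+1$ poles, and
$$g_0(s)-\hat G(s)=\Omega(s)\int\frac{d(\nu_0-\nu)(t)}{s+t}.$$

For any $\delta>0$, this integral can be made at least $-\delta$ on $[0,P]$. Indeed, choose the two extreme intervals so that $\int d\nu/t$ over them is small, and make the other intervals short. The right side of (D.2) is at least a positive multiple of $\Omega(r^2)$. Hence, for a suitable partition and some $\delta>0$,
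$$\ell_0(r):=F(r)+g_0(r^2)\ge\delta\,\Omega(r^2)\ \text{ on }[0,a],\qquad\ell_0(r_j)=\ell_0(a)=0. \tag{D.4}$$
In particular, $\ell_0''(r_j)>0$ and $\ell_0'(a)<0$.

### C. Activating the Contacts in Turn

Split the nodes, in increasing order, into consecutive blocks $S_1,\dots,S_m$ with $|S_i|=k_i-1$. Let $\nu_i$ be uniform on $S_i$. The likelihood ratio $\Lambda_i=\exp(u_{\nu_i}-u_{\delta_a})$ is bounded, because $\Phi$ increases on $[0,\infty)$. Put
$$W_i(r)=\mathbb E\Lambda_i(re_1+Z)-1,\qquad d(r)=F(a)-F(r).$$
Then $W_i(a)=0$, and $W_i(r)+1$ is the average over $r'\in S_i$ of
$$e^{a^2-r^2-r'^2}\;\mathbb E\,\frac{\Phi(r|Z|)\Phi(r'|Z|)}{\Phi(a|Z|)} .$$
For $r,r'\le a/4$, the last expectation lies between two positive multiples of $a^{-2N}$. This follows from (C.1) after scaling the integration variable by $a$.

Between consecutive nodes, $r^2$ increases by at least $2\sqrt a$. At the nodes, $d(r)=(1+o(1))a^2$ by (C.2). Thus, for large $a$, the ratio $W_i/d$ is positive and strictly decreasing along the nodes.

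We can therefore choose $\kappa_i>0$ such that $\Delta_i:=\kappa_id-W_i$ is positive on $S_i$ and negative on all earlier blocks. Next choose $0<\pi_1<\dots<\pi_m$, increasing so fast that $\pi_i\kappa_i$ increases strictly and
$$\pi_j\Delta_j>\pi_i\Delta_i\quad\text{on }S_j\qquad(i\ne j). \tag{D.5}$$
For $i<j$ this is achieved by taking $\pi_j$ large. For $i>j$ it follows from the signs.

Now hold all these quantities fixed. For small $\eta>0$, set
$$\mu_i=(1-\eta\pi_i)\delta_a+\eta\pi_i\nu_i,\qquad b_i=1-\eta\pi_i\kappa_i .$$
We have $u_{\mu_i}-u_{\delta_a}=\eta\pi_i(\Lambda_i-1)+O(\eta^2)$ uniformly. Gaussian smoothing then gives, in $C^2[0,a]$,
$$d_i:=\frac{f_{\mu_i}(a)-f_{\mu_i}}{b_i}=d+\eta\pi_i\Delta_i+O(\eta^2).$$

Let $-t_1,\dots,-t_{2n+1}$ be distinct poles of $g_0$, and put
$$g(s)=g_0(s)+\frac{Q(s)}{\prod_{l=1}^{2n+1}(s+t_l)},\qquad\ell_i(r)=g(r^2)-g(P)-d_i(r).$$
By Hermite interpolation, there is a unique polynomial $Q$ of degree at most $2n$ such that $Q(P)=0$ and $\ell_i=\ell_i'=0$ on $S_i$ for every $i$. By (D.4), $Q=O(\eta)$. Hence $g$ is a loss for small $\eta$, and $\ell_i\to\ell_0$ in $C^2[0,a]$ as $\eta\to0$.

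We check that every $\ell_i$ is nonnegative for small $\eta$.

- In a fixed small neighborhood of a node of $S_j$, the function $\ell_j$ is convex, so $\ell_j\ge0$. By (D.5), $\ell_i-\ell_j=d_j-d_i>0$ there for $i\ne j$.
- Near $a$, we have $\ell_i'<0$ and $\ell_i(a)=0$.
- On the rest of $[0,a]$, the limit $\ell_0$ is bounded away from zero.

Thus $\mu_i$ satisfies (2) at the price $b_i$, for the task $\phi(s)=g(\gamma s)-g(\infty)$. By uniqueness, $K(b_i)=k_i$. Since $b_1>\dots>b_m>0$, the corresponding preferences increase. Also $\mu_i\to\delta_a$ as $\eta\to0$.

### D. Reducing the Number of Modes

Suppose that $g$ has at least $2n+1$ poles, and select $2n+1$ of them. The function $\Omega(s)/\prod_{l=1}^{2n+1}(s+t_l)$ is bounded at infinity and nonnegative on $[0,P]$. It vanishes at $P$ and at each $r_j^2$, and its residues alternate in sign.

Add the smallest positive multiple of this function that cancels a pole of $g$. The result is a loss for which every $\mu_i$ still satisfies (2). Repeating this step leaves at most $2n$ modes. At least one mode remains, since $g(r_1^2)-g(P)=d_1(r_1)>0$ is unchanged. ∎

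## Appendix E: Proof of Theorem 4

### A. Proof of Part (a)

Let $K=K_\alpha\ge3$, $k=2K-4$, $g(s)=b\phi(s/\gamma)$ and $\chi=1-g'\ge1$. By (2), $\chi-\hat U_\mu'$ vanishes at the squares of the $K-2$ intermediate mass points of $\mu$. By Rolle's theorem it also vanishes in each of the $K-1$ gaps. This gives zeros $s_0<\dots<s_k$ in $(0,P)$.

Since $k$ is even, $\chi^{(k)}$ is non-increasing. Therefore
$$\chi[s_0,\dots,s_{k-1},2P]\le\chi[s_0,\dots,s_k]=\hat U_\mu'[s_0,\dots,s_k].$$
By Lemma 1, $\hat U_\mu'(2P)\le2^{-1/2}$, and the divided differences of $\hat U_\mu'$ of order $k$ are at most $2^{k-1}a/k!$ in modulus. Newton's formula gives
$$1-2^{-1/2}\le(\chi-\hat U_\mu')[s_0,\dots,s_{k-1},2P]\prod_{i<k}(2P-s_i)\le\frac{a(4P)^k}{k!}\le a\Big(\frac{4eP}k\Big)^k.$$
If $k\ge14P$, the right side is at most $\sqrt Pe^{-7P/2}\le(7e)^{-1/2}<1/4$, a contradiction. Hence $K<2+7P$. ∎

### B. Proof of Part (b)

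The lower bound is Theorem 3 with $m=1$.

For the upper bound, fix $a$ and take a sequence of optimal laws $\mu\to\delta_a$, each with $K^\circ-2$ selected mass points in $(0,a)$. Along a subsequence, the selected points converge to a multiset of nodes in $[0,a]$. By Lemma 1(ii), $\hat f_\mu\to\hat F$ locally uniformly in $\mathbb C$.

Take any sub-multiset $r_1,\dots,r_n$ of the nodes, and put $\omega(s)=\prod_j(s-r_j^2)$. Let $v=Q/\omega^2$, where $Q$ is a real polynomial of degree at most $2n-2$ that is nonnegative on $(-\infty,0]$. Then
$$\mathcal L(v):=\frac1{2\pi i}\oint\hat F(s)v(s)\,ds\ge0, \tag{E.1}$$
where the contour surrounds the points $r_j^2$.

To prove (E.1), keep $Q$ fixed and form $\omega$ from the mass points before the limit. For a suitable loss $g$, the function $\hat f_\mu+g$ has double zeros at the roots of $\omega$. Since $gv=O(s^{-2})$, the residues of $\hat f_\mu v$ at these roots sum to $\sum_l\beta_lv(-t_l)\ge0$. Passing to the limit gives (E.1).

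We now deduce from (E.1) that there are $O(\sqrt a)$ nodes for large $a$. We treat three ranges.

*1) Nodes in $[0,\log^2a]$.* By Lemma 1(ii) and (C.1), $(\hat F+a^2)/a$ converges on $\mathbb C$, as $a\to\infty$, to the entire extension of $2\mathbb E|\sqrt s\,e_1+Z|$. This function is not affine. A real entire function with nonnegative imaginary part in the upper half-plane is affine [11]. Hence there is a fixed $z$ with $\Im z>0$ such that $\Im\hat F(z)\to-\infty$.

Suppose that $n\ge\sqrt a$ nodes lie in this range, and take
$$v(s)=\frac{(\omega(s)-\omega(z))(\omega(s)-\omega(\bar z))}{(s-z)(s-\bar z)\,\omega(s)^2}.$$
On the circle $|s|=4\log^4a$, we have $|\omega(z)/\omega(s)|\le(2/3)^n$ and $|\hat F(s)|\le e^{O(\log^4a)}$. Thus $\mathcal L(v)=\Im\hat F(z)/\Im z+o(1)<0$, contrary to (E.1).

*2) Nodes in $[\sqrt a,a]$.* Suppose that there are more than $2\sqrt a$ of them. Select some with $2a\le\Sigma\le3a$, so that (C.4) holds with $M=\sqrt a$ and $\epsilon=3$. Since $B(-w)=1/B(w)$ and $B(0)=1$, the formula
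$$v(w^2)=\big(B(w)-1/B(w)\big)^2/w^2$$
defines a rational function of $s=w^2$. It satisfies $v(-y^2)=4y^{-2}\sin^2\vartheta(y)$ and $v(s)\sim16\Sigma^2/s^2$ at infinity, so (E.1) applies.

By (C.2), $\hat F=-a^2-s+2a\sqrt s+\hat h$. The first two terms contribute $-16\Sigma^2$ to $\mathcal L(v)$. By (C.5), $|\sin\vartheta|\le\min(1,2\Sigma/y)$, so the third term contributes
$$\frac{2a}\pi\int_0^\infty\sqrt t\,v(-t)\,dt=\frac{16a}\pi\int_0^\infty\sin^2\vartheta(y)\,dy\le\frac{64a\Sigma}\pi .$$
The last term contributes $O(a\log a)$, by (C.3), (C.6) and (C.7) with $c=1+2|Z|$. Hence $\mathcal L(v)\le-20a^2+O(a\log a)<0$, contrary to (E.1).

*3) Nodes in $[\log^2a,\sqrt a]$.* We claim that there is $C$ such that, for large $a$, each interval $[M,2M]$ with $\log^2a\le M\le\sqrt a$ contains at most $CM$ nodes. Summing over dyadic intervals then finishes the proof.

If the claim fails, then along some sequence $a\to\infty$ the number of nodes in such an interval, divided by $M$, tends to infinity. Fix $t>0$. Select two disjoint sub-multisets of these nodes, each with $2\sum_j1/r_j\to t$. Both of them, and their union, satisfy (C.4) with $\epsilon=2t+1$. For each of the three, define
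$$v(w^2)=\frac{\big(B(w)+1/B(w)-2\big)^2}{w^4},\qquad\text{so that}\quad v(-y^2)=\frac{16\sin^4(\vartheta(y)/2)}{y^4}.$$
Call the resulting functions $v_1$, $v_2$ and $v_{12}$. The phases add under union, so $v_{12}\le8(v_1+v_2)$ on the negative axis. By (E.1),
$$0\le\mathcal L(v_{12})\le8\mathcal L(v_1)+8\mathcal L(v_2). \tag{E.2}$$

For either sub-multiset, $B(w)\to e^{-tw}$ locally uniformly. In
$$F(w)=-a^2-w^2+\mathbb E\log\Phi(a\varrho_Z(w)),$$
the first two terms contribute $O(1)$ to $\mathcal L(v_i)$. On $\Gamma_c$ with $c=1+2|Z|$, (C.6) gives $|w\,v_i(w^2)|\le16e^{16\epsilon c}|w|^{-3}$. By (C.3), (C.7) and dominated convergence,
$$\frac{\mathcal L(v_i)}a\to\Xi(t):=-4\,\mathbb E\,\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\varrho_Z(w)\,\frac{(e^{tw}+e^{-tw}-2)^2}{w^3}\,dw .$$
Likewise $\mathcal L(v_{12})/a\to\Xi(2t)$. Hence (E.2) gives
$$0\le\Xi(2t)\le16\,\Xi(t)\qquad\text{for all }t>0. \tag{E.3}$$

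It remains to compute $\Xi$. On the line of integration, $\varrho_Z(w)=\sum_jP_j(Z)w^{1-j}$, where $P_j$ is the degree-$j$ Taylor term of $|e_1+Z|$. Cauchy's estimate gives $|P_j(Z)|\le2|Z|^j$. The odd terms have mean zero. The Laplacian on $\mathbb R^{2N}$ satisfies $\Delta|x|^j=j(j+2N-2)|x|^{j-2}$, and so
$$\mathbb EP_{2k}(Z)=\frac{\Delta^k|x|}{4^kk!}\bigg|_{x=e_1}=\frac{(-\frac12)_k(\frac12-N)_k}{k!}.$$
When $(e^{tw}+e^{-tw}-2)^2$ is expanded, only $e^{2tw}-4e^{tw}$ contributes to the integral. Termwise Laplace inversion yields
$$\Xi(t)=-4\sum_{k\ge0}\frac{(-\frac12)_k(\frac12-N)_k}{k!}\cdot\frac{(2^{2k+1}-4)\,t^{2k+1}}{(2k+1)!}.$$
The coefficients of this entire series are non-zero and eventually of one sign. Hence $|\Xi(t)|$ grows faster than every power of $t$. But (E.3) gives $0\le\Xi(2^j)\le16^j\,\Xi(1)$. This contradiction proves the claim. ∎

## References

[1] Z.-J. Wang, "On Pareto-optimal estimation-information limits-achieving distributions for integrated sensing and communications," arXiv:2611.27022, 2026.

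[2] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023.

[3] A. Khan, "The CRB-rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length," arXiv:2612.27528, 2026.

[4] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[5] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[6] N. Sharma and S. Shamai, "Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels," *Probl. Inf. Transm.*, vol. 46, no. 4, 2010.

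[7] L. Barletta and A. Dytso, "On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel," arXiv:2609.10039, 2026.

[8] L. Fan, J. Zou, J. Gao, and J. Wang, "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[9] S. Agmon, "Root tracking for rate-distortion: Approximating a solution curve with higher implicit multivariate derivatives," arXiv preprint, 2022.

[10] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[11] W. F. Donoghue, Jr., *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[12] *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov.

[13] C. Bayer and J. Teichmann, "The proof of Tchakaloff's theorem," *Proc. Amer. Math. Soc.*, vol. 134, 2006.
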